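# Tight Rates for Adversarial BinaryConnect in the Convex-Concave Model of Data-free Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

In data-free quantization, a binary student is trained by BinaryConnect against a generator trained by gradient ascent. For convex-concave objectives, Zhu et al. (2020) bound the duality gap of the averaged iterates by $O(T^{-1/2})$ plus a floor that grows with the coupling between the players. We determine how far this bound can be improved under similar boundedness assumptions.

With $d$ weights equal to $\pm\delta$ and smoothness $L_x$ in those weights, the worst-case floor over their convex hull is $\Theta(L_xd\delta^2)$. The coupling does not affect the floor, but it does slow convergence. When $L_x=0$ and the student's gradients are noisy, the worst-case rate is $\Theta(T^{-1/6})$ for the step sizes of Zhu et al. and $\Theta(T^{-1/4})$ for the best bounded deterministic step sizes. The lower bounds use two binary weights, hold for every way of averaging, and allow the student to use momentum or Adam.

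If the objective is also smooth, the best rate is $\Theta(T^{-1/3})$ in fixed dimension with additive Gaussian noise, random initialization and no clipping. Exact student gradients or stochastic rounding give $O(T^{-1/2})$.

## 1 Introduction

A trained network can be compressed without its training data. Zhu et al. [ZXS+20] do this with a game: a generator searches for inputs on which a binary student disagrees with the teacher, and the student learns from these inputs by BinaryConnect [CBD15]. For convex-concave objectives and step sizes proportional to $k^{-1/2}$, their Theorem 4.1 bounds the expected duality gap after $T$ steps by

$$O(T^{-1/2})+(L_xD_x+LD_x+2L_yD_y)\sqrt d\,\Delta. \tag{1}$$

Here $\Delta$ is the quantization error per weight, $D_x,D_y$ are distance bounds, and $L$ is a Lipschitz constant. The constant $L_x$ measures curvature in the student's weights, and $L_y$ measures how strongly those weights affect the generator's gradient.

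Bound (1) suggests that playing against a generator raises the error floor and leaves the usual stochastic rate intact. We show that the reverse is true. The generator adds nothing to the worst-case floor, but it changes the exponent of the rate. Gradient noise makes the sign of the student's buffer persist for long stretches, which gives the generator time to exploit each rounding.

### Contributions

- We replace the floor in (1) by $6L_xd\delta^2$ for saddle points over the convex hull of the binary weights. An example shows that this is optimal up to a constant. In particular, objectives that are affine in the student's weights have no floor.
- For these objectives and noisy student gradients, we prove the worst-case rate $\Theta(T^{-1/6})$ for the schedule in (1), and $\Theta(T^{-1/4})$ for the best bounded deterministic schedule. Accuracy $\varepsilon$ thus costs $\varepsilon^{-6}$ or $\varepsilon^{-4}$ steps, whereas $\varepsilon^{-2}$ steps suffice with stochastic rounding.
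- We show that the lower bounds hold with high probability on the whole convex hull of the iterates. Clipping, momentum and Adam on the student do not avoid them.
- We prove the intermediate rate $\Theta(T^{-1/3})$ when the objective is also smooth in the generator. This result assumes additive Gaussian noise, random initialization, no clipping and fixed dimension.

## 2 Related Works

**Data-free Quantization.** Adversarial generators were used for data-free distillation in [MS19] and combined with BinaryConnect in [ZXS+20]. We know of no later improvement of (1), and of no rate lower bound for this iteration.

**BinaryConnect for Minimization.** Li et al. [LDX+17] prove a floor linear in $\Delta$ for convex losses, and no floor for the averaged buffer on strongly convex quadratics. Bai et al. [BWL19] and Dockhorn et al. [DYS+21] identify BinaryConnect with dual averaging, whose potential function we use. Eamaz [Eam26] obtains a sharp floor, quadratic in the grid spacing, for training one quantized layer. A quadratic floor is therefore known in minimization. Our floor result shows that an opponent does not raise it.

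**Online Learning and Games.** Full-precision stochastic descent-ascent has rate $O(T^{-1/2})$ [NJLS09]. Unclipped BinaryConnect is follow-the-leader on a cube, whose regret is classically charged to changes of leader [KV05, dREGK14]. We bound this charge by a discrete form of Tanaka's local-time formula. Our block length balances noise against drift as in [BGZ15]. The lower bounds there come from an externally changing environment. Here the objective is fixed, and the drift is produced by the algorithm itself.

**Volume and Information.** Alternating play in bilinear games preserves volume [BGP20] and differential entropy [FPW24]. Our smooth upper bound combines this idea with the mutual-information bound of [RZ16, XR17].

## 3 Adversarial Training of a Binary Student

### 3.1 The Minimax Problem

The student has weights $x\in\{-\delta,\delta\}^d$ and the generator has parameters $y\in\mathbb R^n$. Put $X=[-\delta,\delta]^d$ and $r=\delta\sqrt d$.

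The objective $\mathcal F:X\times\mathbb R^n\to\mathbb R$ is continuously differentiable, convex in $x$ and concave in $y$. It has a saddle point $(x^\star,y^\star)\in X\times\mathbb R^n$ with value $\mathcal F^\star$. We work over $X$ because averages of binary weights cannot leave it. As in [ZXS+20], the error is the gap

$$P(x,y)=\mathcal F(x,y^\star)-\mathcal F(x^\star,y)\ge0 .$$

A bar denotes the average over $k=1,\dots,T$, and $[t]_a^b$ denotes $t$ clipped to $[a,b]$.

### 3.2 Descent-Ascent via BinaryConnect

The student keeps a real buffer $\hat x_k\in[-R,R]^d$, and the players alternate:

$$\hat x_{k+1}=[\hat x_k-\alpha_kg_k]_{-R}^{R},\qquad x_{k+1}=\delta\operatorname{sign}(\hat x_{k+1}),\qquad y_{k+1}=y_k+\beta_kh_k. \tag{2}$$

Given everything drawn earlier, $g_k$ has mean $\nabla_k:=\nabla_x\mathcal F(x_k,y_k)$ and $h_k$ has mean $\nabla_y\mathcal F(x_{k+1},y_k)$. The vector $x_1$ has the signs of $\hat x_1$. A weight keeps its value when its buffer is exactly zero.

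We allow both $R=\delta$, which is the clipped method of [ZXS+20, §3.2], and $R=\infty$, which is the recursion in their analysis.

Our lower bounds allow a more general *student rule*. In each coordinate, with $p_0=0$,

$$p_k=\gamma_kp_{k-1}+g_k,\qquad \hat x_{k+1}=[\hat x_k-\alpha_kp_k]_{-R}^R. \tag{3}$$

Here $\alpha_k,\gamma_k\ge0$ are arbitrary measurable functions of $k$ and of that coordinate's magnitudes $|g_1|,\dots,|g_k|$. This includes (2), heavy-ball momentum, AdaGrad and Adam.

## 4 Convergence analysis

**Assumption 4.1 (Smoothness and bounded moments).** For all $x,x'\in X$ and all $y$, we have $\|\nabla_y\mathcal F(x,y)\|\le G_y$ and

$$\|\nabla_x\mathcal F(x,y)-\nabla_x\mathcal F(x',y)\|\le L_x\|x-x'\|,\qquad \|\nabla_y\mathcal F(x,y)-\nabla_y\mathcal F(x',y)\|\le L_y\|x-x'\| .$$

Along the run,

$$\mathbb E\|g_k\|^2\le G_x^2,\qquad \mathbb E\|g_k-\nabla_k\|^2\le\sigma^2\le G_x^2,\qquad \mathbb E\|h_k\|^2\le G_y^2,$$

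$$\mathbb E\|\hat x_k\|\le D_x,\qquad \mathbb E\|y_k-y^\star\|^2\le D_y^2 .$$

Each of the last two bounds is required only at $k=1$ if the corresponding step size is constant.

With clipping, $D_x=r$ always works. Put $V=L_yG_y\bar\beta$, and collect the terms familiar from full-precision analysis in

$$S_T=\frac{2rD_x}{T\alpha_T}+\frac{D_y^2}{T\beta_T}+\bar\alpha G_x^2+\frac32\bar\beta G_y^2+2rV+\frac{14rG_x}{\sqrt T}.$$

For $\alpha_k,\beta_k\propto k^{-1/2}$ we have $S_T=O(T^{-1/2})$. All proofs are in the appendices.

### 4.1 The Error Floor

**Theorem 4.2 (Upper bound).** Under Assumption 4.1, run (2) with positive, nonincreasing, deterministic step sizes. Then

$$\mathbb E\,P(\bar x,\bar y)\le S_T+18\,r\,(\sigma^2L_yG_y\bar\beta)^{1/3}+6L_xr^2. \tag{4}$$

Neither $L$ nor $L_y$ appears in the floor. The remaining term cannot be removed.

**Proposition 4.3 (The floor is attained).** For all $d,\delta,L_x>0$ there is an instance with exact gradients on which (2), with steps proportional to $k^{-1/2}$, satisfies $P(\bar x,\bar y)\to L_xr^2/6$.

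Now let $L_x=0$. The schedule $k^{-1/2}$ makes (4) of order $T^{-1/6}$. Constant steps $\alpha\asymp T^{-1/2}$ and $\beta\asymp T^{-3/4}$ make it of order $T^{-1/4}$.

The slow term in (4) vanishes if $\sigma=0$, even when the generator's gradients are noisy. It also disappears under stochastic rounding of the clipped buffer (Remark A.3).

### 4.2 Lower Bounds

An *instance* consists of an objective, a gradient oracle and an initialization.

**Theorem 4.4 (Both exponents are optimal).** There is an absolute constant $c>0$ such that the following holds for every $T\ge10^6$.

(a) There is an instance with $d=n=2$, $\delta=1$, $L_x=0$, $L_y=\sigma=1$ and $G_x,G_y,D_y\le6$ that has the following property. Take any student rule (3), either value of $R$, and any deterministic $\beta_k\in[0,1]$. With probability at least $1-1/T$, every $(x,y)$ in the convex hull of the first $T$ iterates satisfies

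$$\mathcal F(x,y^\star)-\mathcal F^\star\ge cT^{-1/4}\qquad\text{and}\qquad \mathcal F^\star-\mathcal F(x^\star,y)\ge cT^{-1/4}.$$

(b) For $\beta_k=C_\beta/\sqrt k$ with $0<C_\beta\le1$, there is an instance with the same constants for which both bounds hold with $cC_\beta^{1/3}T^{-1/6}$ in place of $cT^{-1/4}$.

For (2) with clipping or with constant $\alpha$, these instances satisfy Assumption 4.1 with $D_x=\sqrt2$. The upper and lower bounds therefore concern the same class.

The two left-hand sides add up to $P(x,y)$. The first is also a lower bound on the student's own excess loss $\sup_y\mathcal F(x,y)-\mathcal F^\star$. The instance in (a) depends only on $T$, so it defeats all schedules at once. This includes schedules with several student steps per generator step.

The idea of the construction is as follows. The generator $y=(u,v)$ is held in a narrow wedge $|u|\lesssim\theta v$ and must slide down a weak slope to its tip. One binary weight pushes $u$ sideways and must alternate in the right proportion to keep $u$ off the walls. That weight's gradient is $u=O(\theta)$, which unit noise hides for about $\theta^{-2}$ steps.

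If $\beta\gg\theta^3$, the generator reaches a wall within this time, and the wall pushes it back up. If $\beta\lesssim\theta^3$, sliding down a slope of order $\theta$ takes at least order $\theta^{-4}$ steps.

### 4.3 Smooth Objectives

The walls of the wedge have curvature of order $1/\theta$. Neither Assumption 4.1 nor [ZXS+20, Theorem 4.1] restricts curvature in $y$. In the following model this curvature is bounded, and the exponent changes.

**Assumption 4.5 (Smooth Gaussian model).**

- We have $L_x=0$ and $R=\infty$, and $\nabla_y\mathcal F(x,\cdot)$ is $\ell$-Lipschitz for every $x\in X$.
- We have $g_k=\nabla_k+\xi_k$ with $\xi_k\sim\mathcal N(0,\sigma^2I/d)$, and $h_k=\nabla_y\mathcal F(x_{k+1},y_k)+\zeta_k$.
- With $Z_k=(\hat x_k,y_k)$, the variables $Z_1,\xi_1,\zeta_1,\xi_2,\dots$ are independent. The state $Z_1$ has finite second moment and finite differential entropy $H(Z_1)$.

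**Theorem 4.6 (Smooth rate).**

(a) Under Assumptions 4.1 and 4.5, run (2) with positive, nonincreasing, deterministic step sizes and $\beta_k\le1/(2\ell)$. Then

$$\mathbb E\,P(\bar x,\bar y)\le S_T+\delta\sigma\sqrt{4n\ell\bar\beta+2\Gamma_T/T},\qquad \Gamma_T=\tfrac{d+n}2\log\big(2\pi e\,\mathbb E\|Z_{T+1}\|^2\big)-H(Z_1).$$

(b) For every $T\ge10^6$ there is an instance satisfying Assumption 4.5 with $d=n=2$, $\delta=1$, constants $\ell,L_y,\sigma,G_x,G_y,D_y\le6$, and $Z_1$ uniform on $[-1,1]^3\times[1,2]$, that has the following property. For any student rule (3) and any deterministic $\beta_k\in[0,1]$, with probability at least $1-1/T$ we have $P\ge cT^{-1/3}$ on the convex hull of the first $T$ iterates. The constant $c>0$ is absolute.

With bounded steps and the other parameters fixed, $\mathbb E\|Z_{T+1}\|^2=O(T^2)$, so $\Gamma_T\le O(\log T)$. Constant steps $\alpha\asymp T^{-1/2}$ and $\beta\asymp T^{-2/3}$ then give $O(T^{-1/3})$ in (a), which matches (b).

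## 5 Conclusion

In the convex-concave model, the worst-case floor of adversarial BinaryConnect is set by the student's curvature. Coupling and gradient noise instead cause a polynomial slowdown. No bounded deterministic schedule or averaging scheme removes this slowdown, but stochastic rounding does.

These are worst-case results. The hard instances depend on the horizon, their generator uses plain gradient ascent, and the constants are not optimized. Like (1), our upper bounds concern averaged weights and give no guarantee for a single deployed network.

## A Proofs for the Error Floor

We use two elementary facts.

First, let $A_k\ge0$ and let $\alpha_k>0$ be nonincreasing. Summation by parts gives $\sum_{k\le t}(A_k-A_{k+1})/\alpha_k\le\max_{k\le t}A_k/\alpha_t$. For constant steps, $A_1$ can replace the maximum.

Second, the definition of $L_y$ gives

$$|\mathcal F(x,y)-\mathcal F(x',y)-\mathcal F(x,y')+\mathcal F(x',y')|\le L_y\|x-x'\|\,\|y-y'\|.$$

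Hence $\nabla_x\mathcal F$ is $L_y$-Lipschitz in $y$.

### A.1 Key Lemmas

**Lemma A.1 (Reduction to the student).** For positive, nonincreasing, deterministic $\beta_k$,

$$\mathbb EP(\bar x,\bar y)\le\frac1T\sum_{k=1}^T\mathbb E\langle\nabla_k,x_k-x^\star\rangle+\frac{D_y^2}{T\beta_T}+\frac32\bar\beta G_y^2 .$$

*Proof.* Put $Q_k=\mathcal F(x_k,y^\star)-\mathcal F(x_k,y_k)$. The function $P$ is convex, and $P(x_k,y_k)\le Q_k+\langle\nabla_k,x_k-x^\star\rangle$. For the first term,

$$\mathbb EQ_1\le G_yD_y\le \frac{D_y^2}{2\beta_T}+\frac{\beta_TG_y^2}2 .$$

For the others, concavity and the Lipschitz bound in $y$ give

$$\mathbb EQ_{k+1}\le\mathbb E\langle h_k,y^\star-y_k\rangle+G_y\mathbb E\|y_{k+1}-y_k\|\le\frac{\mathbb E\|y_k-y^\star\|^2-\mathbb E\|y_{k+1}-y^\star\|^2}{2\beta_k}+\frac32\beta_kG_y^2 .$$

Sum over $k<T$. ∎

The next lemma is deterministic and concerns one coordinate, whose index we omit. Let $z_k=\hat x_k-\alpha_kg_k$ be the buffer before clipping. Call step $k$ a *flip* if $x_{k+1}\ne x_k$.

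Define the *overshoot* $o_k=|z_k|/\alpha_k$ at flips and $o_k=0$ otherwise. At a flip, $g_k$ has the sign of $x_k$ and $o_k\le|g_k|$.

**Lemma A.2 (Total overshoot).** Let $\alpha_k>0$ be nonincreasing. Split $\{1,\dots,T\}$ into consecutive blocks $B_1,\dots,B_J$, and take any real numbers $c_1,\dots,c_J$. For $k\in B_j$ put $\eta_k=g_k-c_j$ and

$$\omega_k=(1-|\hat x_k|/R)\cdot\begin{cases}\mathbf 1\{x_k<0\},&c_j\ge0,\\ \mathbf 1\{x_k>0\},&c_j<0.\end{cases}$$

Let $W_j=\max_{t\in B_j}\big|\sum_{k\in B_j,\,k\le t}\omega_k\eta_k\big|$ and $E_j=\max_{k\in B_j}|\eta_k|$. Then

$$\sum_ko_k\le\sum_j(W_j+2E_j)+\sum_{j<J}|c_{j+1}-c_j|+\max_k|g_k|+\frac1{2R}\sum_k\alpha_kg_k^2 .$$

*Proof.* Consider a block with $c_j\ge0$. The case $c_j<0$ follows by negation. Write $t_-=\max(-t,0)$ and

$$\psi(t)=\int_0^{t_-}(1-s/R)_+\,ds .$$

The function $\psi$ is nonnegative, vanishes for $t\ge0$, and is unchanged by clipping. Checking the four values of $(x_k,x_{k+1})$ gives

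$$(z_k)_-=(\hat x_k)_-+\alpha_kg_k\mathbf 1\{x_k<0\}+\alpha_ko_k .$$

The function $\psi(t)-t_-$ has derivative $\min(t_-/R,1)$, which is $1/R$-Lipschitz. Adding its Taylor lower bound to this identity yields

$$\psi(\hat x_{k+1})\ge\psi(\hat x_k)+\alpha_k\omega_kg_k+\alpha_ko_k-\frac{\alpha_k^2g_k^2}{2R}.$$

Since $\omega_kc_j\ge0$, it follows that

$$o_k\le\frac{\psi(\hat x_{k+1})-\psi(\hat x_k)}{\alpha_k}-\omega_k\eta_k+\frac{\alpha_kg_k^2}{2R}.$$

Sum from the start of the block to its last upward flip $t$, if there is one. We have $\psi(\hat x_{t+1})=0$, and $1/\alpha_k$ is nondecreasing, so the $\psi$ terms sum to at most zero. These overshoots therefore total at most $W_j+\sum_{k\in B_j}\alpha_kg_k^2/(2R)$.

At most one flip of each block is left over, and it is the block's last flip. If it is the last flip of the whole run, it costs at most $\max_k|g_k|$.

Otherwise let it be $k\in B_j$, and let the next flip be $k'\in B_{j'}$, where $j'>j$. The gradients $g_k$ and $g_{k'}$ have opposite signs, so

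$$o_k\le|g_k-g_{k'}|\le E_j+E_{j'}+\sum_{i=j}^{j'-1}|c_{i+1}-c_i| .$$

The ranges $[j,j')$ of distinct leftover flips are disjoint. Thus each difference $|c_{i+1}-c_i|$ is used at most once, and each $E_j$ at most twice. ∎

### A.2 Main Proofs

**Proof of Theorem 4.2.** Let $\Phi(z)=\delta\|z\|_1-\langle x^\star,z\rangle$. Since $x^\star\in X$, we have $0\le\Phi(z)\le2r\|z\|$, and clipping does not increase $\Phi$. In each coordinate, $\delta|z_k|=x_kz_k+2\delta\alpha_ko_k$. Hence

$$\langle g_k,x_k-x^\star\rangle\le\frac{\Phi(\hat x_k)-\Phi(\hat x_{k+1})}{\alpha_k}+2\delta\sum_{i=1}^do_{k,i}.$$

Taking expectations and summing gives

$$\sum_k\mathbb E\langle\nabla_k,x_k-x^\star\rangle\le\frac{2rD_x}{\alpha_T}+2\delta\sum_{k,i}\mathbb E\,o_{k,i}. \tag{5}$$

Use blocks of length $m\le T$, of which the last may be shorter. Let $s_j$ be the first index of $B_j$. Apply Lemma A.2 in each coordinate with $c_j=\nabla_x\mathcal F(0,y_{s_j})$.

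For $k\in B_j$, write $\eta_k=\xi_k+e_k$, where $\xi_k=g_k-\nabla_k$ and

$$\|e_k\|=\|\nabla_k-c_j\|\le L_xr+L_y\|y_k-y_{s_j}\| .$$

Each generator step has expected length at most $\beta_kG_y$. Therefore

$$\sum_k\mathbb E\|e_k\|\le TL_xr+T(m-1)V,\qquad\sum_{j<J}\mathbb E\|c_{j+1}-c_j\|\le TV .$$

The weights $\omega_{k,i}\in[0,1]$ are determined before $g_k$ is drawn. Doob's $L^2$ inequality and Cauchy–Schwarz over the coordinates give

$$\sum_i\mathbb E(W_{j,i}+2E_{j,i})\le\sqrt d\,\Big(4\sigma\sqrt{|B_j|}+3\sum_{k\in B_j}\mathbb E\|e_k\|\Big).$$

We also have $\sum_j\sqrt{|B_j|}\le\sqrt{JT}\le T\sqrt{2/m}$ and $\sum_i\mathbb E\max_k|g_{k,i}|\le G_x\sqrt{dT}$. Altogether,

$$\frac{2\delta}T\sum_{k,i}\mathbb E\,o_{k,i}\le6L_xr^2+6r(m-1)V+2rV+\frac{12r\sigma}{\sqrt m}+\frac{2rG_x}{\sqrt T}+\bar\alpha G_x^2 .$$

Choose $m=\min\{T,\lfloor(\sigma/V)^{2/3}\rfloor+1\}$, with $m=T$ if $V=0$. Then

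$$(m-1)V\le(\sigma^2V)^{1/3},\qquad \sigma/\sqrt m\le(\sigma^2V)^{1/3}+G_x/\sqrt T .$$

Combining these bounds with (5) and Lemma A.1 proves (4). ∎

**Proof of Proposition 4.3.** Let $\mathcal F(x,y)=\sum_if(x_i)$, where $f'(t)=L_x[t+2\delta/3]_{-\delta/3}^{\delta/3}$. At binary points the gradient is $g_k=L_xx_k/3$.

Each buffer coordinate moves in the direction of zero, so it stays bounded. Once $\alpha_kL_x\le3$ it is never clipped, and then $x_k=3(\hat x_k-\hat x_{k+1})/(L_x\alpha_k)$. Summation by parts gives $\sum_{k\le T}x_k=O(\sqrt T)$. Hence $\bar x\to0$, and

$$P(\bar x,\bar y)\to d\,\big(f(0)-f(-2\delta/3)\big)=L_xr^2/6 . \qquad∎$$

**Remark A.3 (Stochastic rounding).** We record the standard argument for comparison. Let $R=\delta$ and $D_x=r$, and draw the binary vector $x_k$ afresh with conditional mean $\hat x_k$. Then $\mathbb E\|x_k-\hat x_k\|^2\le r^2$.

The projected gradient inequality gives $\sum_k\mathbb E\langle\nabla_k,\hat x_k-x^\star\rangle\le2r^2/\alpha_T+T\bar\alpha G_x^2/2$. With $y_0=y_1$ and $\beta_0=0$,

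$$\mathbb E\langle\nabla_k,x_k-\hat x_k\rangle=\mathbb E\langle\nabla_k-\nabla_x\mathcal F(\hat x_k,y_{k-1}),\,x_k-\hat x_k\rangle\le L_xr^2+rL_yG_y\beta_{k-1}.$$

Lemma A.1 now gives $\mathbb EP(\bar x,\bar y)\le S_T+L_xr^2$.

## B Proofs for the Lower Bounds

Fix $0<\theta\le1/10$ and put $\epsilon=\theta/10^4$. Define $\rho$ and $\mu$ by $\rho(0)=\mu(0)=0$ and

$$\rho'(t)=2[t/\theta]_0^1,\qquad\mu'(v)=[2-v]_0^1 .$$

The function $\rho$ is nonnegative, convex and nondecreasing. The function $\mu$ is concave, is at most $3/2$, and equals $v$ for $v\le1$.

With $\delta=1$, $x=(a,b)$ and $y=(u,v)$, set

$$\mathcal F_\theta(x,y)=(a-\tfrac12)u+\epsilon(b-2)(v-\tfrac14)-\rho(u-\theta\mu(v))-\rho(-u-\theta\mu(v)).$$

This function is $C^1$, affine in $x$ and concave in $y$. Put $w^\pm=\rho'(\pm u-\theta\mu(v))\in[0,2]$ and $w=w^++w^-$. Then

$$\nabla_x\mathcal F_\theta=\big(u,\ \epsilon(v-\tfrac14)\big),\qquad\partial_u\mathcal F_\theta=a-\tfrac12-w^++w^-,\qquad\partial_v\mathcal F_\theta=\theta\mu'(v)w+\epsilon(b-2).$$

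On $X$ we have $|\partial_u\mathcal F_\theta|\le7/2$ and $-3\epsilon\le\partial_v\mathcal F_\theta\le4\theta$. So we may take $L_x=0$, $L_y=1$ and $G_y=4$.

Let $x^\star=(\frac12,1)$ and $y^\star=(0,-\epsilon/(4\theta))$. At this point $\partial_b\mathcal F_\theta<0$ and the other three partial derivatives vanish, so it is a saddle point. Moreover,

$$\mathcal F_\theta(x,y^\star)-\mathcal F^\star\ge\frac{\epsilon(1-b)}4,\qquad\mathcal F^\star-\mathcal F_\theta(x^\star,y)\ge\mathcal F_\theta(x^\star,0)-\mathcal F_\theta(x^\star,y)\ge\epsilon v. \tag{6}$$

Throughout this appendix we consider the following run.

- The student follows any rule (3) from any initial buffer.
- Its $a$-gradient has fresh $\mathcal N(0,\nu^2)$ noise $\xi_k$, where $\nu\ge8\theta$. Its $b$-gradient is exact or has independent noise.
- The generator has exact gradients and deterministic steps $\beta_k\in[0,1]$. It starts with $|u_1|\le1$ and $v_1\in[1,2]$.

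### B.1 Key Lemmas

We measure contact with the walls by

$$q_k=(|u_k|-3\theta)_+,\qquad\lambda_k=\beta_kw_k+|q_{k+1}-q_k| .$$

For an interval $I$ of steps, define its *mass*, *contact* and *descent* by

$$M(I)=\sum_{k\in I}\beta_k,\qquad\Lambda(I)=\sum_{k\in I}\lambda_k,\qquad C(I)=3\epsilon M(I)-\frac\theta5\Lambda(I).$$

**Lemma B.1 (Contact lifts the generator).** Every trajectory has the following properties.

1. For all $k$, $v_k\in[-2,3]$ and $|u_k|\le4$. If $q_k>0$, then $w_k=2$.
2. For all $k$, $\beta_k\le12\theta+2\lambda_k$.
3. For all $t$, $v_t\ge0.9-\max_{s\le t}C([s,t))$.

*Proof.* (1) If $v\le-1$, then $w\ge2$ and so $\partial_v\mathcal F_\theta>0$. If $v\ge2$, then $\partial_v\mathcal F_\theta<0$. Steps in $v$ have length less than one, so $v_k\in[-2,3]$.

For such $v$ and $u\ge3\theta$ we have $(w^+,w^-)=(2,0)$, and symmetrically for $u\le-3\theta$. In both cases $u$ moves in the direction of zero. Steps in $u$ have length at most $7/2$, so $|u_k|\le4$.

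(2) If $q_k>0$, then $\lambda_k\ge2\beta_k$. If $q_k=0$, we use $|a_{k+1}-\frac12|\ge\frac12$ to get

$$\beta_k/2\le|u_k|+|u_{k+1}|+\beta_kw_k\le6\theta+\lambda_k .$$

(3) Put $\tilde v_k=v_k+\theta q_k/5$. If $v_k\le1$, then

$$\tilde v_{k+1}-\tilde v_k\ge-3\epsilon\beta_k+\theta\beta_kw_k+\frac\theta5(q_{k+1}-q_k)\ge-3\epsilon\beta_k+\frac\theta5\lambda_k .$$

The second inequality is clear if $q_{k+1}\ge q_k$. Otherwise $q_k>0$, and it follows from $|q_{k+1}-q_k|\le\frac72\beta_k\le2\beta_kw_k$.

Claim (3) is trivial if $v_t\ge1$. Otherwise let $s-1$ be the last time before $t$ with $v_{s-1}\ge1$. Then $\tilde v_s\ge1-3\epsilon$. Summing the last display over $[s,t)$ and using $q_t\le4$ gives

$$v_t\ge1-3\epsilon-\frac{4\theta}5-C([s,t))\ge 0.9-C([s,t)). \qquad∎$$

Let $m=\lfloor\nu^2/(64\theta^2)\rfloor$, so that $m\ge\nu^2/(128\theta^2)$. Split $\{1,\dots,T\}$ greedily into blocks, closing a block as soon as its mass reaches $48\theta$ or its length reaches $m$. The last block ends at $T$ in any case.

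Call a block *heavy* if its mass is at least $48\theta$, and *light* otherwise. This partition is deterministic.

**Lemma B.2 (Heavy blocks make contact).** For a heavy block $B$, conditionally on everything before $B$, we have $\Pr[\Lambda(B)\ge\theta]\ge1/4$.

*Proof.* Fix the past. In this proof, $g_k$ and $p_k$ refer to the coordinate $a$.

*Little contact forces accurate tracking.* Suppose $\Lambda(B)<\theta$. Some $k\in B$ has $q_k=0$, since otherwise $\Lambda(B)\ge2M(B)$. The total variation of $q$ over $B$ is less than $\theta$. Hence $|u_k|\le4\theta$ throughout $B$ and at the next time. Summing the update of $u$ gives

$$\Big|\sum_{k\in I}\beta_k(a_{k+1}-\tfrac12)\Big|\le9\theta\quad\text{for every interval }I\subseteq B. \tag{7}$$

Under rule (3), the signs in (7) are functions of $(g_k)_{k\in B}$. Let $A\subseteq\mathbb R^B$ be the set of gradient sequences for which (7) holds.

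*Pure noise tracks with probability at most one half.* Take a sequence in $A$. Let $\tau$ be the first $k\in B$ with $a_k=1$ and $a_{k+1}=-1$.

Before $\tau$, the values $a_{k+1}$ form a run of $-1$ followed by a run of $+1$, either of which may be empty. By (7), these runs have masses at most $6\theta$ and $18\theta$. So $\tau$ exists, and the part of $B$ from $\tau$ on has mass at least $24\theta$. Applying (7) to that part gives

$$\sum_{k\in B,\,k\ge\tau}\beta_ka_{k+1}\ge12\theta-9\theta>0. \tag{8}$$

Now negate $g_k$ for all $k>\tau$, and mark the resulting student run with primes. This leaves $\tau$, $\alpha_k$ and $\gamma_k$ unchanged. The flip at $\tau$ implies $p_\tau>0$ and $\hat a_{\tau+1}<0$. Clipping is odd and nondecreasing, so induction on $k\ge\tau$ gives

$$p_k+p_k'\ge0,\qquad\hat a_{k+1}+\hat a_{k+1}'\le0,\qquad a_{k+1}+a_{k+1}'\le0 .$$

For the last inequality, both weights could equal $+1$ only if both buffers were zero. In that case both weights would keep their previous values, whose sum is at most zero.

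Thus a sequence and its reflection cannot both satisfy (8). Reflection after the stopping time $\tau$ preserves the measure $\mathcal N(0,\nu^2I)$. Therefore $A$ has measure at most $1/2$ under this law.

*The true gradients are close to pure noise.* Put $\tilde g_k=[u_k]_{-4\theta}^{4\theta}+\xi_k$. On the event $\Lambda(B)<\theta$ we have $\tilde g=g\in A$.

Given its predecessors, $\tilde g_k$ is a mixture of Gaussians with variance $\nu^2$ and means in $[-4\theta,4\theta]$. The chain rule and convexity of relative entropy give

$$\mathrm{KL}\big(\mathrm{law}(\tilde g)\,\|\,\mathcal N(0,\nu^2I)\big)\le8m\theta^2/\nu^2\le1/8 .$$

By Pinsker's inequality, $\Pr[\tilde g\in A]\le\frac12+\frac14$. ∎

### B.2 Main Proofs

**Proposition B.3 (The generator stays high).** Suppose that either

- (i) $T\le\nu^2/(11\theta^4)$, or
- (ii) $\beta_k\ge6144\,\theta^3/\nu^2$ for all $k\le T$.

Then, with probability at least $1-24Te^{-3/(4\theta^2)}$, we have $v_t\ge1/2$ for all $t\le T$.

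*Proof.* Let $I$ be an interval inside one block. Without its last step, $I$ has mass less than $48\theta$. Lemma B.1(2) therefore gives $M(I)\le60\theta+2\Lambda(I)$, and so

$$C(I)\le180\epsilon\theta-\Big(\frac\theta5-6\epsilon\Big)\Lambda(I)\le\frac{\theta^2}{48}-\frac\theta6\Lambda(I). \tag{9}$$

For a heavy block $B$, inequality (9) and Lemma B.2 imply

$$\mathbb E\big[e^{6C(B)/\theta^2}\,\big|\,\text{past}\big]\le e^{1/8}\Big(\frac34+\frac1{4e}\Big)<0.96 .$$

Fix $t\le T$. By Markov's inequality, the last $j$ heavy blocks that end before $t$ have total descent above $1/8$ with probability at most $0.96^je^{-3/(4\theta^2)}$. The probability that this happens for some $j\ge1$ is at most $24e^{-3/(4\theta^2)}$.

Every light block that ends before $t$ has length $m$. Under (ii) there are no such blocks, because $m$ steps have mass at least $48\theta$. Under (i), inequality (9) shows that any collection of them has total descent at most

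$$\frac Tm\cdot\frac{\theta^2}{48}\le\frac{8T\theta^4}{3\nu^2}\le\frac14 .$$

An interval $[s,t)$ consists of at most two partial blocks, some complete light blocks, and the last $j\ge0$ heavy blocks that end before $t$. Outside the exceptional event, for every $s\le t$,

$$C([s,t))\le\frac{\theta^2}{24}+\frac14+\frac18<0.4 .$$

Lemma B.1(3) gives $v_t\ge1/2$. A union bound over $t$ completes the proof. ∎

**Proof of Theorem 4.4.** Use $\mathcal F_\theta$ with $\nu=1$, exact $b$-gradients, $\hat x_1=(-1,-1)$ and $y_1=(0,1)$. Lemma B.1(1) gives $G_x,D_y\le6$.

For (a), take $\theta=(11T)^{-1/4}$, so that (i) holds. For (b), take $\theta=(C_\beta/6144)^{1/3}T^{-1/6}$, so that (ii) holds.

In both cases $\theta\le T^{-1/6}\le1/10$. The failure probability in Proposition B.3 is then at most $24Te^{-3T^{1/3}/4}$, which is at most $1/T$ for $T\ge10^6$.

On the good event, the $b$-gradient $\epsilon(v_k-\frac14)$ is positive at every step, so $b_k=-1$ throughout. Every point in the convex hull of the iterates thus has $b=-1$ and $v\ge1/2$. By (6), both parts of its gap are at least $\epsilon/2=\theta/(2\cdot10^4)$. ∎

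**Remark B.4 (Two variants).** The lower bound on $P$ does not rely on a saddle point at the boundary of $X$. Freezing $b=1$ gives an instance with one weight and an interior, stationary saddle point. Proposition B.3 and the second bound in (6) still apply to it.

The lower bounds also hold when an optimal binary student exists. Replace $a$ by $(a^{(1)}+a^{(2)}+a^{(3)}-a^{(4)})/4$. Give these four weights the gradient estimate $(u_k+\xi_k)(1,1,1,-1)/4$, the initial buffers $(1,1,1,-1)$ and a common rule (3). Then $a^{(1)}=a^{(2)}=a^{(3)}=-a^{(4)}$ at all times, so the analysis is unchanged. The binary vector $(1,1,1,1,1)$ is now optimal.

## C Proofs for Smooth Objectives

We use the following form of [XR17, Lemma 1]; see also [RZ16]. Suppose that $f(\xi,x)$ is centered and $s$-subgaussian for each fixed $x$. Then every random $x$, jointly distributed with $\xi$, satisfies

$$|\mathbb Ef(\xi,x)|\le s\sqrt{2I(\xi;x)},$$

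where $I$ denotes mutual information.

**Proof of Theorem 4.6(a).** Put $Z_k'=(\hat x_{k+1},y_k)$ and $I_k=I(\xi_k;Z_k')$.

Since $L_x=0$, the gradient $\nabla_x\mathcal F$ depends only on $y$. Given $\xi_k$, the map from $Z_k$ to $Z_k'$ is therefore a shear, which preserves Lebesgue measure. The state $Z_k$ is independent of $\xi_k$, so $H(Z_k'\mid\xi_k)=H(Z_k)$. That is,

$$H(Z_k')=H(Z_k)+I_k .$$

For fixed $\hat x$ with no zero coordinate, the map $y\mapsto y+\beta_k\nabla_y\mathcal F(\delta\operatorname{sign}\hat x,y)$ is bi-Lipschitz. Its Jacobian determinant is at least $(1-\beta_k\ell)^n\ge e^{-2n\ell\beta_k}$ almost everywhere. Adding the independent noise $\beta_k\zeta_k$ cannot decrease entropy. Hence

$$H(Z_{k+1})\ge H(Z_k)+I_k-2n\ell\beta_k .$$

By induction, all these states have densities and finite second moments, and all these entropies are finite. Summing over $k$ and applying the Gaussian maximum-entropy bound to $Z_{T+1}$ gives

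$$\sum_{k\le T}I_k\le\Gamma_T+2n\ell T\bar\beta. \tag{10}$$

For a fixed binary $x$ we have $\langle\xi_k,x\rangle\sim\mathcal N(0,\delta^2\sigma^2)$. The vector $x_{k+1}$ is almost surely a function of $Z_k'$. The cited lemma and the data-processing inequality give

$$|\mathbb E\langle\xi_k,x_{k+1}\rangle|\le\delta\sigma\sqrt{2I_k}.$$

Let $\Phi$ be as in Appendix A. The vector $x_{k+1}-x^\star$ is a subgradient of $\Phi$ at $\hat x_{k+1}$, which yields the be-the-leader inequality

$$\alpha_k\langle g_k,x_{k+1}-x^\star\rangle\le\Phi(\hat x_k)-\Phi(\hat x_{k+1}).$$

Write $\nabla_{k+1}=g_k-\xi_k+(\nabla_{k+1}-\nabla_k)$. Since $\|\nabla_{k+1}-\nabla_k\|\le L_y\beta_k\|h_k\|$, we obtain

$$\mathbb E\langle\nabla_{k+1},x_{k+1}-x^\star\rangle\le\frac{\mathbb E\Phi(\hat x_k)-\mathbb E\Phi(\hat x_{k+1})}{\alpha_k}+\delta\sigma\sqrt{2I_k}+2rL_yG_y\beta_k .$$

Sum over $k<T$ and add $\mathbb E\langle\nabla_1,x_1-x^\star\rangle\le2rG_x$. Cauchy–Schwarz and (10) then give

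$$\frac1T\sum_{k\le T}\mathbb E\langle\nabla_k,x_k-x^\star\rangle\le\frac{2rD_x}{T\alpha_T}+\frac{2rG_x}T+2rV+\delta\sigma\sqrt{4n\ell\bar\beta+2\Gamma_T/T}.$$

Lemma A.1 completes the proof. ∎

**Proof of Theorem 4.6(b).** Take the objective $\theta\mathcal F_\theta$ with $\theta=(11T)^{-1/6}$. Add independent standard Gaussian noise to both student gradients, and give the generator exact gradients.

The penalty in $\mathcal F_\theta$ is convex and has a Lipschitz gradient. Its Hessian has trace at most $4/\theta+8\theta\le5/\theta$ almost everywhere. So $\theta\mathcal F_\theta$ satisfies Assumption 4.5 with $\ell=5$ and $\sigma=\sqrt2$.

The class of rules (3) is closed under rescaling of gradients. This run is therefore a run of Appendix B on $\mathcal F_\theta$, with noise level $\nu=1/\theta$ and generator steps $\theta\beta_k$. Lemma B.1(1) gives the remaining constants.

Condition (i) of Proposition B.3 holds, because $\nu^2/(11\theta^4)=T$. As before, $\theta\le T^{-1/6}$, so with probability at least $1-1/T$ every iterate has $v\ge1/2$. By (6), the gap for $\theta\mathcal F_\theta$ on the convex hull of the iterates is then at least

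$$\frac{\theta\epsilon}2=\frac{(11T)^{-1/3}}{2\cdot10^4}. \qquad∎$$
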